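\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\BP}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\renewcommand{\theenumii}{(\alph{enumii})}
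\renewcommand{\labelenumii}{\textup{\theenumii}}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A short convergence proof for the variable metric
forward--backward--forward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of V\~u's theorem on the weak and strong
convergence of the variable metric forward--backward--forward algorithm with
errors in Hilbert spaces. A scalar rescaling of the metrics absorbs both their
variation and the error in the update, and all the conclusions then follow from
one telescoping inequality. The proof also needs weaker hypotheses: the error in
the first forward step need only be square summable, and no extra condition on
the metrics is required when the solution set has an interior point.
\end{abstract}

\section{Introduction}

Many problems in optimization reduce to an inclusion $0\in Ax+Bx$ in a real
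Hilbert space, where $A$ is maximally monotone and $B$ is monotone and
Lipschitzian. Tseng's forward--backward--forward algorithm \cite{Tseng} solves it
with one resolvent of $A$ and two evaluations of $B$ per iteration. Summable
errors were allowed in \cite{BC}, and V\~u \cite[Theorem~3.1]{Vu} proved weak
convergence, together with four criteria for strong convergence, when the metric
also changes along the iterations. His proof compares each inexact step with an
auxiliary exact step. It estimates first the distances to a solution and then
their squares, and it concludes by means of the variable metric quasi-Fej\'er
theory of \cite{CV}. The same scheme is applied to a related algorithm in
\cite{Tongnoi}.

Other approaches cover parts of this theorem. In a fixed metric, Tseng's
algorithm is an instance of the hybrid proximal extragradient method of Solodov
and Svaiter \cite{SS}, which leads to a short proof of weak convergence under
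summable errors \cite{Svaiter}. Variable metric versions of that method are
studied in finite dimension, with relative errors, in \cite{LPS,PLS}. The
frameworks of \cite{BD,BuiC,MR} allow iteration-dependent resolvents, but they
perform the final correction in a fixed metric. We know of no proof of the
complete statement other than the original one.

The proof given here starts from the viewpoint of \cite{SS} and rests on two
observations. First, the inexact step already produces a point in the graph of
$A+B$, so no exact step has to be introduced and no error has to be propagated
through a resolvent. Second, if the metric is shrunk at each iteration by a factor
that depends on the current error, the squared distance to a solution increases
by at most a summable quantity which is independent of that solution. No
preliminary bound on the iterates is then needed, and each conclusion takes a few
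lines. The only result imported from monotone operator theory is Minty's theorem,
which is needed to define the algorithm in the first place.

Section~\ref{s:2} fixes the notation. The theorem and its proof are in
Section~\ref{s:3}. In Section~\ref{s:4}, the same argument is used to shorten the
analysis of the primal--dual algorithm of \cite{Vu}.

\section{Notation and background}
\label{s:2}

Let $\KK$ be a real Hilbert space with scalar product $\scal{\cdot}{\cdot}$ and
norm $\|\cdot\|$. We write $\weakly$ for weak convergence, $\to$ for strong
convergence, and $d_C$ for the distance to a set $C$. For bounded self-adjoint
operators, $M\succcurlyeq N$ means that $\scal{Mx}{x}\geq\scal{Nx}{x}$ for all
$x$. Given $\alpha\in\RPP$, the bounded self-adjoint operators
$M\succcurlyeq\alpha\Id$ form the class $\BP_\alpha(\KK)$. Each of them is
invertible and defines an equivalent Hilbert norm $\|x\|_M=\sqrt{\scal{Mx}{x}}$.

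An operator $A\colon\KK\to2^{\KK}$ has graph $\gra A=\{(x,u)\mid u\in Ax\}$, zero
set $\zer A=\{x\mid0\in Ax\}$, and resolvent $J_A=(\Id+A)^{-1}$. It is monotone if
$\scal{x-y}{u-v}\geq0$ for all $(x,u)$ and $(y,v)$ in $\gra A$, and maximally
monotone if, in addition, it has no proper monotone extension. Suppose that
$Ax\neq\varnothing$. Then $A$ is \emph{uniformly monotone} at $x$ if, for some
increasing $\phi\colon\left[0,+\infty\right[\to[0,+\infty]$ that vanishes only at
$0$, we have $\scal{x-y}{u-v}\geq\phi(\|x-y\|)$ whenever $u\in Ax$ and
$(y,v)\in\gra A$. It is \emph{demiregular} at $x$ \cite[Definition~2.3]{ABC} if
the conditions $(x_n,u_n)\in\gra A$, $x_n\weakly x$, and $u_n\to u\in Ax$ imply
$x_n\to x$.

We use three classical facts.
\begin{itemize}
\item[(F1)] \emph{If $M\succcurlyeq N\in\BP_\alpha(\KK)$, then
$N^{-1}\succcurlyeq M^{-1}$.} Indeed,
$\scal{M^{-1}x}{x}=\max_{y}\big(2\scal{x}{y}-\|y\|_M^2\big)$.
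\item[(F2)] \emph{If $W_0\succcurlyeq W_1\succcurlyeq\cdots\succcurlyeq0$, then
$(W_nx)_{n\in\NN}$ converges strongly for every $x$.} Indeed,
$(\scal{W_nx}{x})_{n\in\NN}$ converges and, for $m\geq n$,
$\|(W_n-W_m)x\|^2\leq\|W_0\|\scal{(W_n-W_m)x}{x}$.
\item[(F3)] \emph{If $A$ is maximally monotone and $U\in\BP_\alpha(\KK)$, then
$J_{UA}$ is single-valued and defined on all of $\KK$.} For $U=\Id$, this is
Minty's theorem \cite{Minty}. The general case is the same theorem in
$(\KK,\|\cdot\|_{U^{-1}})$, where $UA$ is maximally monotone.
\end{itemize}

\section{Convergence of the variable metric forward--backward--forward algorithm}
\label{s:3}

The following statement contains \cite[Theorem~3.1]{Vu}; the differences are
listed in Remark~\ref{r:1}\ref{r:1i}.

\begin{theorem}
\label{t:1}
Let $\alpha,\beta\in\RPP$. Let $A\colon\KK\to2^{\KK}$ be maximally monotone, let
$B\colon\KK\to\KK$ be monotone and $\beta$-Lipschitzian, and suppose that
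$Z=\zer(A+B)\neq\varnothing$. Let $(\eta_n)_{n\in\NN}$ be nonnegative and
summable, and let $(U_n)_{n\in\NN}$ be operators in $\BP_\alpha(\KK)$ with
\begin{equation}
\label{e:U}
\mu=\sup_{n\in\NN}\|U_n\|<+\infty\quad\text{and}\quad
(\forall n\in\NN)\quad(1+\eta_n)U_{n+1}\succcurlyeq U_n.
\end{equation}
Take $\varepsilon\in\left]0,1/(\beta\mu+1)\right[$, step sizes
$\gamma_n\in[\varepsilon,(1-\varepsilon)/(\beta\mu)]$, and errors
$a_n,b_n,c_n\in\KK$ such that
$\sum_{n\in\NN}(\|a_n\|^2+\|b_n\|+\|c_n\|)<+\infty$. Starting from $x_0\in\KK$,
iterate
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nU_n(Bx_n+a_n)\\
p_n=J_{\gamma_nU_nA}\,y_n+b_n\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n)\\
x_{n+1}=x_n-y_n+q_n.
\end{array}
\right.
\end{equation}
Then there exists $\overline x\in Z$ with the following properties.
\begin{enumerate}
\item\label{t:i} $\sum_{n\in\NN}\|x_n-p_n\|^2<+\infty$ and
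$\sum_{n\in\NN}\|y_n-q_n\|^2<+\infty$.
\item\label{t:ii} $x_n\weakly\overline x$ and $p_n\weakly\overline x$.
\item\label{t:iii} $x_n\to\overline x$ and $p_n\to\overline x$ in each of these
cases:
\begin{enumerate}
\item\label{t:a} $\varliminf d_Z(x_n)=0$.
\item\label{t:b} $A+B$ is demiregular at $\overline x$.
\item\label{t:c} $A$ or $B$ is uniformly monotone at $\overline x$.
\item\label{t:d} $\inte Z\neq\varnothing$. In this case, moreover,
$\sum_{n\in\NN}\|x_{n+1}-x_n\|<+\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The iteration is well defined by (F3). Put $T_n=\gamma_nU_n$, so that
$\beta^{-1}\Id\succcurlyeq T_n\succcurlyeq\varepsilon\alpha\Id$, and define
\[
w_n=p_n-b_n,\qquad u_n=T_n^{-1}(y_n-w_n)+Bw_n,\qquad
s_n=x_n-T_nu_n,\qquad e_n=x_{n+1}-s_n.
\]
Since $w_n=J_{T_nA}\,y_n$ and $s_n=x_n-y_n+w_n-T_nBw_n$, \eqref{e:alg} gives
\begin{equation}
\label{e:step}
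u_n\in(A+B)w_n,\quad s_n-w_n=T_n(Bx_n-Bw_n+a_n),\quad
e_n=b_n-T_n(Bp_n-Bw_n+c_n).
\end{equation}
In particular, $\|e_n\|\leq2\|b_n\|+\|c_n\|/\beta$, which is summable.

\medskip\noindent\emph{Rescaling the metrics.} Set
\[
\tau_n=\prod_{k<n}(1+\eta_k)(1+\|e_k\|),\qquad W_n=(\tau_nU_n)^{-1},\qquad
\|\cdot\|_n=\|\cdot\|_{W_n}.
\]
Then $\tau=\sup_n\tau_n<+\infty$ and, by \eqref{e:U} and (F1),
\begin{equation}
\label{e:W}
\alpha^{-1}\Id\succcurlyeq W_n\succcurlyeq(\tau\mu)^{-1}\Id
\quad\text{and}\quad W_n\succcurlyeq(1+\|e_n\|)W_{n+1}.
\end{equation}
Let $z\in Z$. By \eqref{e:W} and the Cauchy--Schwarz inequality in $\mathbb R^2$,
\begin{equation}
\label{e:1}
\|x_{n+1}-z\|_{n+1}^2
\leq\frac{\big(\|s_n-z\|_n+\|e_n\|/\sqrt\alpha\,\big)^2}{1+\|e_n\|}
\leq\|s_n-z\|_n^2+\frac{\|e_n\|}{\alpha}.
\end{equation}

\medskip\noindent\emph{The main inequality.} Since
$W_n(x_n-s_n)=(\gamma_n/\tau_n)u_n$, expanding the squares about $w_n$ yields
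\begin{equation}
\label{e:2}
\|s_n-z\|_n^2=\|x_n-z\|_n^2+\|s_n-w_n\|_n^2-\|x_n-w_n\|_n^2
-\frac{2\gamma_n}{\tau_n}\scal{w_n-z}{u_n},
\end{equation}
where $\scal{w_n-z}{u_n}\geq0$ because $A+B$ is monotone. For every $v\in\KK$, we
have $\|T_nv\|_n\leq\gamma_n\sqrt{\mu/\tau_n}\,\|v\|$ and
$\|v\|\leq\sqrt{\mu\tau_n}\,\|v\|_n$. Hence $T_nB$ is Lipschitzian for
$\|\cdot\|_n$ with constant $\gamma_n\beta\mu\leq1-\varepsilon$. By
\eqref{e:step} and the convexity of the square,
\begin{equation}
\label{e:3}
\|s_n-w_n\|_n^2\leq\big((1-\varepsilon)\|x_n-w_n\|_n+\|T_na_n\|_n\big)^2
\leq(1-\varepsilon)\|x_n-w_n\|_n^2+\frac{\|T_na_n\|_n^2}{\varepsilon}.
\end{equation}
Adding \eqref{e:1}, \eqref{e:2}, and \eqref{e:3}, and using
$\gamma_n/\tau_n\geq\varepsilon/\tau$, we obtain
\begin{equation}
\label{e:main}
\|x_{n+1}-z\|_{n+1}^2+t_{n+1}+\varepsilon\|x_n-w_n\|_n^2
+\frac{2\varepsilon}{\tau}\scal{w_n-z}{u_n}\leq\|x_n-z\|_n^2+t_n,
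\end{equation}
where $t_n=\sum_{k\geq n}(\|e_k\|/\alpha+\|T_ka_k\|_k^2/\varepsilon)$ is finite,
tends to $0$, and does not depend on $z$. Thus $\|x_n-z\|_n^2+t_n$ is
nonincreasing, $(x_n)_{n\in\NN}$ is bounded and, for every $z\in Z$,
\begin{equation}
\label{e:sum}
\lim\|x_n-z\|_n\ \text{exists},\quad\sum_{n\in\NN}\|x_n-w_n\|^2<+\infty,\quad
\sum_{n\in\NN}\scal{w_n-z}{u_n}<+\infty.
\end{equation}

\ref{t:i}: By \eqref{e:sum} and \eqref{e:step}, $x_n-w_n$ and $s_n-w_n$ are square
summable. Hence so are $x_n-p_n=x_n-w_n-b_n$, $T_nu_n=x_n-s_n$, and
$y_n-q_n=T_nu_n-e_n$. In particular, $u_n\to0$, $x_n-w_n\to0$, and $x_n-p_n\to0$.
It therefore suffices to prove each remaining convergence claim for one of
$(x_n)_{n\in\NN}$ and $(w_n)_{n\in\NN}$.

\ref{t:ii}: Let $x$ be a weak sequential cluster point of $(x_n)_{n\in\NN}$, hence
of $(w_n)_{n\in\NN}$. Set $v=J_{A/(2\beta)}(x-Bx/(2\beta))$ and
$v^*=2\beta(x-v)-Bx+Bv\in(A+B)v$. Passing to the limit along a subsequence in
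$\scal{w_n-v}{u_n-v^*}\geq0$ gives
\[
0\geq\scal{x-v}{v^*}\geq\beta\|x-v\|^2.
\]
Thus $v=x$ and $v^*=0$, so $x\in Z$. Now let $x'$ be any such cluster point and
set $h=x-x'$. By \eqref{e:W} and (F2), $W_nh\to g$ for some $g\in\KK$. By
\eqref{e:sum}, the numbers
\[
\|x_n-x'\|_n^2-\|x_n-x\|_n^2=\scal{2x_n-x-x'}{W_nh}
\]
converge. Their limit is $\scal{h}{g}$ along one subsequence and $-\scal{h}{g}$
along another. Hence $0=\scal{h}{g}=\lim\|h\|_n^2\geq\|h\|^2/(\tau\mu)$ and
$x=x'$. Being bounded, $(x_n)_{n\in\NN}$ therefore converges weakly to a point
$\overline x\in Z$.

\ref{t:a}: For $z\in Z$ and $m\geq n$, \eqref{e:W} and \eqref{e:main} bound both
$\|x_m-z\|^2$ and $\|x_n-z\|^2$ by $\tau\mu(\|x_n-z\|^2/\alpha+t_n)$. Therefore
$\sup_{m\geq n}\|x_m-x_n\|^2\leq4\tau\mu(d_Z^2(x_n)/\alpha+t_n)$. The right-hand
side has lower limit $0$, so $(x_n)_{n\in\NN}$ is a Cauchy sequence.

\ref{t:b}: We have $(w_n,u_n)\in\gra(A+B)$, $w_n\weakly\overline x$, and
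$u_n\to0\in(A+B)\overline x$. Hence $w_n\to\overline x$.

\ref{t:c}: Since $u_n-Bw_n\in Aw_n$ and $-B\overline x\in A\overline x$, both
terms on the right of
\begin{equation}
\label{e:split}
\scal{w_n-\overline x}{u_n}=\scal{w_n-\overline x}{u_n-Bw_n+B\overline x}
+\scal{w_n-\overline x}{Bw_n-B\overline x}
\end{equation}
are nonnegative, and one of them is at least $\phi(\|w_n-\overline x\|)$. The
left-hand side tends to $0$ by \eqref{e:sum}. Hence $w_n\to\overline x$.

\ref{t:d}: Let $Z$ contain the closed ball with center $z$ and radius $\rho>0$.
Then $\scal{w_n-z-\rho v}{u_n}\geq0$ whenever $\|v\|\leq1$, that is,
$\rho\|u_n\|\leq\scal{w_n-z}{u_n}$. By \eqref{e:sum},
$\|x_{n+1}-x_n\|\leq\|u_n\|/\beta+\|e_n\|$ is summable, so $(x_n)_{n\in\NN}$
converges strongly.
\end{proof}

\begin{remark}
\label{r:1}
We compare the result and its proof with earlier work.
\begin{enumerate}
\item\label{r:1i}
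Theorem~3.1 of \cite{Vu} makes two further assumptions. It requires
$\sum_n\|a_n\|<+\infty$ and, in case \ref{t:d}, it requires
$(1+\nu_n)U_n\succcurlyeq U_{n+1}$ for some summable $\nu_n\geq0$. Under the
other hypotheses of Theorem~\ref{t:1}, the condition $\sum_n\|a_n\|^2<+\infty$ is
necessary for \ref{t:i}, since
\[
a_n=T_n^{-1}\big((x_n-p_n)-(y_n-q_n)\big)-(Bx_n-Bp_n)+c_n.
\]
\item
The following parts of the proof in \cite{Vu} are no longer needed: the auxiliary
exact iteration and the estimates comparing it with \eqref{e:alg}; the
nonexpansiveness of the resolvents; the separate pass that establishes
boundedness; and the maximal monotonicity of $A+B$. For \ref{t:a} and \ref{t:d},
\cite{Vu} calls on \cite[Propositions~3.4 and~4.3]{CV}, whose proofs take about a
page each. Here they take three lines each, because $t_n$ is independent of $z$
and the term $\scal{w_n-z}{u_n}$ is kept in \eqref{e:main}.
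\item
Several ingredients are borrowed. The pair $(w_n,u_n)$ and the identity
\eqref{e:2} come from the fixed metric analyses in \cite{SS,Tseng}; see also
\cite[Lemma~2.9]{Svaiter}. Division by $\prod_{k<n}(1+\eta_k)$ is a classical
device \cite{RS}, which is applied to metrics in the proof of
\cite[Lemma~2.3]{CV}; we include the errors in the product. The proof of
\ref{t:ii} combines Minty's test point argument with that of Opial \cite{Opial},
in the variable metric form of \cite[Theorem~3.3]{CV}. Case \ref{t:a} is the usual
Cauchy argument for Fej\'er sequences. The bound on $\rho\|u_n\|$ in \ref{t:d} is
known from the study of monotone flows and proximal sequences; see \cite{Brezis}
and \cite[Section~7]{PS}. Finally, it is familiar from the stochastic setting
\cite{BMSV} that the error in the first forward step enters only quadratically,
and nonsummable perturbations are allowed in the projection method of
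\cite[Remark~4.4]{BuiC}.
\end{enumerate}
\end{remark}

\section{Composite inclusions with Lipschitzian operators}
\label{s:4}

In \cite[Section~4]{Vu}, the algorithm is applied on a product space to a
primal--dual problem of Combettes and Pesquet \cite{CP}. The strong convergence of
individual components is proved there by a separate series of estimates. We show
that it can be read from \eqref{e:split}.

\begin{problem}
\label{p:1}
Let $\HH,\GG_1,\dots,\GG_m$ be real Hilbert spaces, let $z\in\HH$, and let
$\nu_0,\dots,\nu_m\in\RPP$. On $\HH$, let $A$ be maximally monotone and let
$C\colon\HH\to\HH$ be monotone and $\nu_0$-Lipschitzian. On each $\GG_i$, let
$B_i$ be maximally monotone and let $D_i$ be a monotone operator whose inverse is
a $\nu_i$-Lipschitzian map from $\GG_i$ to $\GG_i$. Let $r_i\in\GG_i$ and let
$L_i\colon\HH\to\GG_i$ be linear and bounded. Assuming that one exists, find a
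point $(x,v_1,\dots,v_m)$ in $\KK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$ such that
\begin{equation}
\label{e:pd}
z-\sum_{i=1}^mL_i^*v_i\in Ax+Cx\quad\text{and}\quad
v_i\in(B_i^{-1}+D_i^{-1})^{-1}(L_ix-r_i)\quad(1\leq i\leq m).
\end{equation}
\end{problem}

For such a point, $x$ solves the primal inclusion of \cite[Problem~4.1]{Vu} and
$(v_1,\dots,v_m)$ solves the dual one. Following \cite{CP}, define on $\KK$
\begin{align*}
\bA(x,v_1,\dots,v_m)&=(Ax-z)\times(r_1+B_1^{-1}v_1)\times\cdots\times
(r_m+B_m^{-1}v_m),\\
\bB(x,v_1,\dots,v_m)&=(Cx,D_1^{-1}v_1,\dots,D_m^{-1}v_m)
+\Big(\sum_{i=1}^mL_i^*v_i,-L_1x,\dots,-L_mx\Big).
\end{align*}

\begin{corollary}
Set $\beta=\max_{0\leq i\leq m}\nu_i+(\sum_{i=1}^m\|L_i\|^2)^{1/2}$. Apply
\eqref{e:alg} to $\bA$ and $\bB$, with metrics, step sizes, and errors as in
Theorem~\ref{t:1}. Then $\sum_{n\in\NN}\|x_n-p_n\|^2<+\infty$, and both sequences
$(x_n)_{n\in\NN}$ and $(p_n)_{n\in\NN}$ converge weakly to the same solution
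$(\widehat x,\widehat v_1,\dots,\widehat v_m)$ of Problem~\ref{p:1}. Moreover:
\begin{enumerate}
\item If $A$ or $C$ is uniformly monotone at $\widehat x$, their components in
$\HH$ converge strongly.
\item If $B_j^{-1}$ or $D_j^{-1}$ is uniformly monotone at $\widehat v_j$, their
components in $\GG_j$ converge strongly.
\end{enumerate}
\end{corollary}

\begin{proof}
The operator $\bA$ is a product of maximally monotone operators, so it is
maximally monotone. The first summand of $\bB$ is monotone and
$(\max_i\nu_i)$-Lipschitzian, and the second is skew-adjoint with norm at most
$(\sum_i\|L_i\|^2)^{1/2}$. The zeros of $\bA+\bB$ are the solutions of
\eqref{e:pd}. Thus Theorem~\ref{t:1} applies and gives the first claims.

Now expand \eqref{e:split} in coordinates. The skew-adjoint part contributes $0$.
What remains is a sum of $2(m+1)$ nonnegative terms, which express the
monotonicity of $A$, $C$, the $B_i^{-1}$, and the $D_i^{-1}$ between the
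corresponding components of $w_n$ and of the limit. By \eqref{e:sum}, each term
tends to $0$. Uniform monotonicity of one of these operators therefore forces the
corresponding component of $w_n$, and hence those of $x_n$ and $p_n$, to converge
strongly.
\end{proof}

For block diagonal metrics, this iteration is that of \cite[Corollary~4.2]{Vu}, up
to the signs of the dual components of $a_n$ and $c_n$, and we recover that
result.

\end{document}
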